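# A Short Proof of the 3/2-Dual Approximation for Scheduling Independent Monotonic Malleable Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The execution time of a *malleable task* depends on the number of processors chosen for it. The task is *monotonic* if additional processors neither increase its execution time nor decrease its work. Mounié, Rapine and Trystram gave a $\frac32$-dual approximation, running in time $\mathcal O(nm)$, for the makespan of $n$ independent monotonic tasks on $m$ identical processors. It yields contiguous schedules within $\frac32+\varepsilon$ of the optimum. We give a simpler, self-contained proof of their theorem. Their knapsack problem is kept, but their repair transformations and their third shelf are not needed. The first shelf is sorted into a staircase, and the remaining big tasks are laid on it in one pass, each on as few processors as the deadline allows. A short count of the work shows that they fit.

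**Key words.** Scheduling, malleable tasks, moldable jobs, dual approximation, performance guarantee

**AMS subject classifications.** 68W25, 90B35

## 1. Introduction

A scheduler for parallel programs has to decide both when each program runs and how many processors it receives. The model of malleable tasks, today often called moldable jobs, describes each program by its execution time on every possible number of processors.

An instance consists of $m$ identical processors, numbered $1,\dots,m$, and $n$ independent tasks $T_1,\dots,T_n$. Task $T_i$ takes time $t_{i,p}>0$ on $p$ processors. A *schedule* gives each task a starting time and a set of processors, subject to two rules:

- a task keeps the same processors, without interruption, from its start to its completion;
- two tasks that share a processor do not overlap in time.

The schedule is *contiguous* if every task uses consecutive processors. Its *length*, or makespan, is the last completion time. We write $d^*$ for the minimum length over all schedules, contiguous or not.

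Our contribution is a new proof of the following theorem. Monotony is defined formally in Section 2.2.

**Theorem 1.1** (Mounié, Rapine and Trystram [9]). *Assume that the tasks are monotonic.*

1. *Given $d>0$, one can in time $\mathcal O(nm)$ either build a contiguous schedule of length at most $\frac32d$, or correctly conclude that $d^*>d$.*
2. *Given $0<\varepsilon\le\frac12$, one can in time $\mathcal O(nm\log(n/\varepsilon))$ build a contiguous schedule of length at most $(\frac32+\varepsilon)d^*$.*

The difficult part of the theorem is to turn the solution of a knapsack problem into a feasible schedule. We do this with a single greedy rule, analyzed in Lemma 3.4. The other steps are short and come from [9]; they are proved again here.

Section 2 discusses earlier work and gives the two consequences of monotony that we need. Section 3 describes the algorithm and proves the theorem.

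## 2. Preliminaries on Malleable Tasks

### 2.1. Related works

Turek, Wolf and Yu [10] and Ludwig and Tiwari [7] obtained a guarantee of 2 by first choosing the number of processors of each task and then packing the resulting rigid tasks. For monotonic tasks, Mounié, Rapine and Trystram made this choice with a knapsack problem, reaching $\sqrt3+\varepsilon$ in [8] and $\frac32+\varepsilon$ in [9].

In [9], the knapsack distributes the tasks between two shelves of heights $d$ and $d/2$. The second shelf may need more than $m$ processors. Three transformations, one of them with a special case, are then applied repeatedly and create a third area for tasks that end after $d$. The analysis studies a schedule to which no transformation applies. It involves the further thresholds $d/4$ and $3d/4$, a separate treatment of one exceptional sequential task, and several lower bounds on the work of the shelves.

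Later work has followed two main directions.

- *Lower complexity.* Jansen and Land [4] and Grage, Jansen and Ohnesorge [2] obtained a polylogarithmic dependence on $m$ by speeding up the knapsack phase. Both use the transformations of [9] to build the schedule.
- *Better guarantees.* Wu, Zhang and Chen [11] removed the $\varepsilon$. Jansen and Ohnesorge [5] reached about $1.4593+\varepsilon$, and Edler, Jansen and Ohnesorge [1] sharpened that analysis to about $1.4353+\varepsilon$. These last two results keep the three-shelf structure and add further repair procedures and an estimate by integrals. When contiguity is not required, there is also an approximation scheme, with a very large running time [6, 4].

Apart from [9], the work closest to ours is [5]. The idea of sorting the first shelf, and of letting the tasks of the second shelf reach down into the space above it, appears there. In [5] it is applied after the transformations, in order to go below $\frac32$.

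We show that, for the guarantee $\frac32$, a greedy form of this idea replaces the transformations altogether. The reason is that, without a third area, the second shelf keeps all $m$ processors. Its first task therefore always fits, and the work of that task makes up for the processors left idle by the first shelf. To our knowledge this argument is new.

### 2.2. Notations and basic properties

The *work* of $T_i$ on $p$ processors is $w_{i,p}=p\,t_{i,p}$. As usual, reading a value $t_{i,p}$ or performing an arithmetic operation takes constant time.

**Definition 2.1 (Monotony).** *The tasks are monotonic if, for every $i$, the time $t_{i,p}$ is nonincreasing in $p$ and the work $w_{i,p}$ is nondecreasing in $p$.*

Monotony is assumed throughout the paper.

**Definition 2.2 (Canonical number of processors [9]).** *For $h>0$, let $\gamma(i,h)$ be the least $p\in\{1,\dots,m\}$ with $t_{i,p}\le h$, and let $A(i,h)=w_{i,\gamma(i,h)}$ be the corresponding work. If there is no such $p$, both values are $+\infty$.*

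**Property 1.** *If $t_{i,p}\le h$, then $\gamma(i,h)\le p$ and $A(i,h)\le w_{i,p}$. In particular, $\gamma(i,h)$ and $A(i,h)$ are nonincreasing in $h$.*

*Proof.* The first inequality holds by definition, and the second follows from the monotony of the work. □

**Property 2.** *If $p$ is an integer with $0\le p<\gamma(i,h)$, then $A(i,h)>ph$.*

*Proof.* This is clear if $p=0$ or $\gamma(i,h)=+\infty$. Otherwise $t_{i,p}>h$, so $A(i,h)\ge w_{i,p}>ph$. □

## 3. Description of the scheduling algorithm

### 3.1. Principle

Part 1 of Theorem 1.1 is a dual approximation in the sense of Hochbaum and Shmoys [3]. Part 2 follows from it by bisection.

Indeed, let $L=\max_i t_{i,m}$, so that $L\le d^*$. We maintain a number $a\le d^*$, a number $b$, and a contiguous schedule of length at most $\frac32b$. Initially $a=L$ and $b=nL$, and the schedule runs the tasks one after another on all the processors. Each step applies part 1 to $d=(a+b)/2$. It sets $b=d$ if a schedule is returned, and $a=d$ otherwise. After $\mathcal O(\log(n/\varepsilon))$ steps we have $b-a\le\frac23\varepsilon L$, and the length is at most $\frac32a+\varepsilon L\le(\frac32+\varepsilon)d^*$.

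It remains to prove part 1. Dividing all the times by $d$, we assume from now on that $d=1$.

### 3.2. Structure of an optimal schedule

Call $T_i$ *small* if $t_{i,1}\le\frac12$, and *big* otherwise. Let $\mathcal W_S$ be the sum of $t_{i,1}$ over the small tasks. We look for a partition $(\mathcal T_1,\mathcal T_2)$ of the big tasks that satisfies two constraints:

$$\sum_{T_i\in\mathcal T_1}A(i,1)+\sum_{T_i\in\mathcal T_2}A(i,\tfrac12)\ \le\ m-\mathcal W_S, \tag{C1}$$

$$q:=m-\sum_{T_i\in\mathcal T_1}\gamma(i,1)\ \ge\ 0. \tag{C2}$$

**Lemma 3.1.** *If $d^*\le1$, some partition satisfies* (C1) *and* (C2).

*Proof.* Take a schedule of length at most 1, contiguous or not. Let $\mathcal T_1$ consist of the big tasks that last more than $\frac12$ in it, and $\mathcal T_2$ of the other big tasks. The tasks of $\mathcal T_1$ all start before time $\frac12$ and end after it, so they use at most $m$ processors in total. Property 1 gives (C2).

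By Property 1 and monotony, the work of $T_i$ in the schedule is at least $A(i,1)$, $A(i,\frac12)$ or $t_{i,1}$, according as $T_i$ is in $\mathcal T_1$, in $\mathcal T_2$ or small. The total work is at most $m$, which gives (C1). □

### 3.3. Algorithm

We call a partition *maximal* if no task can be moved from $\mathcal T_2$ to $\mathcal T_1$ without violating (C2), that is, if

$$\gamma(i,1)>q\quad\text{for every }T_i\in\mathcal T_2. \tag{M}$$

The algorithm has three steps.

1. Find a partition satisfying (C1), (C2) and (M), or conclude that $d^*>1$ (Section 3.5).
2. Start the tasks of $\mathcal T_1$ at time 0, sorted by execution time. Lay the tasks of $\mathcal T_2$ above them so that they end at time $\frac32$ (Section 3.6).
3. Insert the small tasks in the remaining free time (Section 3.4).

We first deal with the two easy steps.

### 3.4. Inserting the small tasks

**Lemma 3.2.** *Suppose that the big tasks are scheduled within $[0,\frac32]$, with total work at most $m-\mathcal W_S$, and that each of them starts at $0$ or ends at $\frac32$. Then the small tasks can be added within $[0,\frac32]$, each on one processor, in time $\mathcal O(nm)$.*

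*Proof.* On each processor, the free time in $[0,\frac32]$ is a single interval. Take the small tasks one at a time. The work already scheduled is at most $m$, so some processor works for at most one time unit, and its free interval has length at least $\frac12$. Find such a processor in time $\mathcal O(m)$ and start the task at the beginning of that interval. The free time is still a single interval. □

### 3.5. Partitioning the big tasks

**Lemma 3.3.** *In time $\mathcal O(nm)$, one can either find a partition satisfying* (C1), (C2) *and* (M), *or correctly conclude that $d^*>1$.*

*Proof.* Minimizing the left side of (C1) subject to (C2) is a knapsack problem. Number the big tasks $T_1,\dots,T_N$ and compute all the values $\gamma(i,1)$ and $\gamma(i,\frac12)$. For $0\le c\le m$, let $F(i,c)$ be the least contribution of the first $i$ tasks to (C1) when those put in $\mathcal T_1$ may use $c$ processors. Then $F(0,c)=0$ and

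$$F(i,c)=\min\bigl\{F(i-1,c)+A(i,\tfrac12),\ \ F(i-1,c-\gamma(i,1))+A(i,1)\bigr\},$$

where the second term is omitted if $\gamma(i,1)>c$. All this takes time $\mathcal O(nm)$.

If $F(N,m)>m-\mathcal W_S$, then $d^*>1$ by Lemma 3.1. Otherwise the table gives a partition satisfying (C1) and (C2). Scan $\mathcal T_2$ once, and whenever $\gamma(i,1)\le q$, move $T_i$ to $\mathcal T_1$ and update $q$. This preserves (C2). It preserves (C1) because $A(i,1)\le A(i,\frac12)$. Since $q$ only decreases, (M) holds at the end. □

### 3.6. Laying the second shelf on a staircase

Fix a partition satisfying (C1), (C2) and (M). Give each task of $\mathcal T_1$ its $p=\gamma(i,1)$ processors. Its execution time then lies in $(\frac12,1]$. For $p=1$ this holds because the task is big. For $p\ge2$, Property 2 gives $t_{i,p}>(p-1)/p\ge\frac12$.

Start these tasks at time 0, side by side from processor 1, in nonincreasing order of execution time. This is possible by (C2). Let $f_j$ be the time at which processor $j$ becomes free. These times form a staircase:

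$$1\ge f_1\ge\dots\ge f_{m-q}>\tfrac12,\qquad f_j=0\ \text{ for } j>m-q.$$

We call the first $m-q$ processors *busy* and the last $q$ processors *idle*. These words, like the numbers $f_j$, always refer to $\mathcal T_1$ alone. The tasks of $\mathcal T_2$ are now placed from left to right.

> **Algorithm `Sweep`**
>
> Set $k=1$. For each task $T_i$ of $\mathcal T_2$, in any order:
>
> - let $p=\gamma(i,\frac32-f_k)$;
> - run $T_i$ on processors $k,\dots,k+p-1$ so that it ends at time $\frac32$;
> - replace $k$ by $k+p$.

*Example.* Let $m=5$ and $(f_1,\dots,f_5)=(1,\,0.6,\,0.6,\,0.6,\,0)$, and let $\mathcal T_2$ consist of two tasks with $t_{i,p}=1.1/p$. In a shelf of height $\frac12$ they would need six processors. `Sweep` runs the first task on processors 1 to 3. The second is then allowed time $0.9$, and it fits on processors 4 and 5.

#### 3.6.1. Feasibility of `Sweep`

**Lemma 3.4.** *Whenever `Sweep` takes up a task $T_i$, we have $k\le m-q$ and $\gamma(i,\frac32-f_k)\le m-k+1$.*

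*Proof.* We begin with two facts about any task $T_l\in\mathcal T_2$ and any busy processor $r$. Let $p=\gamma(l,\frac32-f_r)$. We have $\frac12\le\frac32-f_r<1$, and $\gamma(l,\frac12)$ is finite by (C1). Hence (M) and Property 1 give

$$q<\gamma(l,1)\le p\le\gamma(l,\tfrac12)\le m. \tag{3.1}$$

Moreover,

$$A(l,\tfrac12)\ \ge\ w_{l,p}\ \ge\ (1-f_r)+\tfrac12(p-1). \tag{3.2}$$

The first inequality is Property 1. For the second, if $p=1$ then $w_{l,1}>\frac12>1-f_r$. If $p\ge2$, Property 2 gives $w_{l,p}>(p-1)(\frac32-f_r)=(p-1)(1-f_r)+\frac12(p-1)$, which suffices since $f_r\le1$.

Now let $T_i$ be the current task, and assume by induction that the lemma holds for the earlier tasks of $\mathcal T_2$. These tasks cover exactly the processors $1,\dots,k-1$, and the first processor of each of them is busy. Define the *charge* of processor $j$ by

$$c_j=\begin{cases}1 & \text{if $j$ is the first processor of an earlier task of $\mathcal T_2$,}\\ f_j+\frac12 & \text{for the other processors $j<k$,}\\ f_j & \text{for $j\ge k$.}\end{cases}$$

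The sum of the $f_j$ is the work of $\mathcal T_1$. By (3.2), each earlier task $T_l$ adds at most $A(l,\frac12)$ to this sum. Therefore (C1) implies

$$\sum_{j=1}^m c_j+A(i,\tfrac12)\ \le\ m. \tag{3.3}$$

Note that every busy processor $j<k$ has charge at least 1.

*First inequality.* Suppose that $k>m-q$. Then the busy processors have total charge at least $m-q$. Also $A(i,\frac12)\ge A(i,1)>q$, by (M) and Property 2. This contradicts (3.3), so $k\le m-q$.

*Second inequality.* Put $h=\frac32-f_k$ and suppose that $\gamma(i,h)>m-k+1$. Properties 1 and 2 give $A(i,\frac12)\ge A(i,h)>(m-k+1)h$. Add $h$ to the charge of each of the processors $k,\dots,m$. By (3.3), the total charge is then strictly less than $m$.

Since $h\ge\frac12$, every busy processor now has charge at least 1. Each of the $q$ idle processors has charge $h$.

By (3.1) we have $\gamma(i,h)\le m$, so $k>1$, and the first task of $\mathcal T_2$ has already been placed. By (3.1) again, it covers at least the processors $1,\dots,q+1$. These precede $k$, so they are busy, and each of the $q$ processors $j=2,\dots,q+1$ has charge

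$$f_j+\tfrac12\ \ge\ f_k+\tfrac12\ =\ 2-h.$$

Summing over the idle processors, these $q$ busy processors and the $m-2q$ other busy processors, the total charge is at least

$$qh+q(2-h)+(m-2q)=m,$$

a contradiction. □

Thus `Sweep` places the tasks of $\mathcal T_2$ on disjoint intervals of $\{1,\dots,m\}$. A task whose first processor is $k$ lasts at most $\frac32-f_k$, so it starts no earlier than $f_k$. All its processors are free by then, because $f_j\le f_k$ for $j\ge k$. The big tasks are therefore scheduled feasibly and contiguously within $[0,\frac32]$.

By (C1) and the first inequality of (3.2), their total work is at most $m-\mathcal W_S$. Lemma 3.2 adds the small tasks and gives a contiguous schedule of length at most $\frac32$.

#### 3.6.2. Time complexity of `Sweep`

The set $\mathcal T_1$ has at most $\min(n,m)$ tasks, so even a quadratic sort builds the staircase in time $\mathcal O(nm)$. `Sweep` computes one canonical number per task, each in time $\mathcal O(m)$. With Lemmas 3.2 and 3.3, the whole algorithm runs in time $\mathcal O(nm)$. This completes the proof of Theorem 1.1. □

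## 4. Conclusion

For independent monotonic tasks, every maximal partition that satisfies the two knapsack constraints of [9] gives a contiguous schedule of length at most $\frac32d$. It is enough to sort the first shelf, place each remaining big task once, and insert the small tasks. The guarantee and the running time are those of [9].

The guarantees below $\frac32$ in [5, 1] still rely on a third shelf and on repair procedures. We do not know whether a single sweep can also reach such a guarantee.
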